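\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{T_\infty}

\begin{document}

\title{Scoped Single-Consumer Futures and Cache Locality:\\
Tight Deviation Bounds for Online Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Futures} let a parallel program express dependencies that fork-join
parallelism cannot, at a price in cache locality. That price is usually measured
in \emph{deviations} from the sequential order, each of which costs at most $C$
additional misses in private caches of $C$ lines. On $P$ processors, work
stealing runs a fork-join computation of span $\T$ with $O(P\T)$ expected
deviations. For structured single-touch and local-touch futures, Herlihy and Liu
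proved a bound of $O(P\T^2)$.

In this paper we find the optimal bound when futures are \emph{scoped} (they
reach other threads only as arguments) and each future thread has a \emph{single
consumer}, which may touch it any number of times. This class contains every
local-touch computation. We give a deterministic, centralized online scheduler
that takes at most $T_1/P+3\T$ steps, where $T_1$ is the work, and incurs
$O(P\T\log\T)$ deviations, hence $O(CP\T\log\T)$ additional cache misses.
Processors are synchronous and bookkeeping is not charged. The logarithm is
necessary: once $P$ exceeds a constant, every online scheduler with linear
speedup, randomized or not, incurs $\Omega(P\T\log\T)$ expected deviations on
some local-touch computations. For scoped futures touched only once, a simple
work-stealing scheduler attains the fork-join bound $O(P\T)$ in expectation. With
two consumers, every online scheduler with linear speedup can be forced into
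$2^{\Omega(\sqrt{\T})}$ deviations.
\end{abstract}

\section{Introduction}

A program that uses its cache well on one processor should continue to do so on
many. For fork-join programs, work stealing \cite{BL99,ABP98} comes with such a
guarantee. Acar, Blelloch and Blumofe \cite{ABB00} showed that it departs from
the sequential order at only $O(P\T)$ places in expectation, and that each of
these \emph{deviations} costs at most $C$ additional cache misses. Here $P$ is
the number of processors, $\T$ is the span, and $C$ is the number of lines in a
cache.

Futures \cite{Hal85} are more expressive, and in particular they can express
pipelines \cite{BR97}. The guarantees known for them are weaker. Spoonhower et
al.\ \cite{SBGH09} showed that work stealing incurs $\Theta(P\T+t\T)$ deviations
in the worst case, where $t$ is the number of touches. Herlihy and Liu
\cite{HL14} removed the dependence on $t$ for two disciplines, structured
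\emph{single-touch} and structured \emph{local-touch} computations. For both they
proved a bound of $O(P\T^2)$, and they showed that standard work stealing can
reach it on the first. The proactive scheduler of Singer, Xu and Lee \cite{SXL19}
has the same $O(P\T^2)$ bound for structured single-touch futures. For general
futures it incurs $O((m+P\log P)\T)$ deviations, where $m$, the number of
logically parallel touches, can be exponential in $\T$.

These results analyze particular schedulers. They do not tell us whether the
second factor of $\T$ is a cost of the program or of the scheduler. They also
leave open Herlihy and Liu's question of how far the disciplines can be relaxed.

We study both questions for \emph{scoped} futures, which may be passed to newly
created threads as arguments but are never returned from one thread to another.
We assume synchronous processors and do not charge for the scheduler's
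bookkeeping. The paper makes three contributions.

First, we determine the optimal number of deviations when each future thread has
a \emph{single consumer}. A thread may produce a whole stream of values, provided
that one thread reads them all. This class contains all local-touch computations,
as well as the single-touch computations in which futures are passed as
arguments. We give a deterministic, centralized online scheduler with
asymptotically optimal running time that incurs $O(P\T\log\T)$ deviations, and
therefore $O(CP\T\log\T)$ additional cache misses. We prove a matching lower
bound on deviations for all randomized online schedulers with linear speedup. It
holds for local-touch computations and every $P$ above a constant. Online,
pipelined futures thus cost exactly a logarithmic factor more deviations than
fork-join parallelism.

Second, we show that the logarithm disappears if each scoped future is touched
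once. A small change to randomized work stealing then gives $O(P\T)$ expected
deviations, which is optimal.

Third, we show that the single-consumer condition cannot be dropped. If a scoped
future may be touched twice, by two different threads, then no online scheduler
with linear speedup has a deviation bound polynomial in $P$ and $\T$, again for
$P$ above a constant.

Both schedulers rest on one operation. A processor that blocks on a future
\emph{splices} all of its pending work on top of the work of the processor
responsible for that future, and then becomes a thief. Giving up the whole deque
at a blocked touch is an idea from proactive work stealing \cite{SXL19}, which
sends the deque to a random processor. Following the dependency to the producer
is an idea from leapfrogging \cite{WC93}, where the blocked processor takes work
from the producer. Splicing sends work in the opposite direction, and keeps all
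unfinished threads in $P$ lists ordered by dependency.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:sched} discusses
schedulers and their cache performance. Section~\ref{sec:scoped} defines scoped
computations and introduces splicing. Section~\ref{sec:upper} proves the upper
bound for single-consumer computations, and Section~\ref{sec:lower} proves that
it is tight. Section~\ref{sec:other} treats futures with one touch and futures
with two consumers. Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}

We use the model of \cite{HL14}. A computation is a DAG of unit-time nodes with
in-degree and out-degree at most two. It has one source, the \emph{root}, and one
sink, the \emph{final node}. Its \emph{work} $T_1$ is the number of nodes, and
its \emph{span} $\T\ge2$ is the number of nodes on a longest path. Edges are of
three kinds.
\begin{itemize}
\item \emph{Continuation edges} link the nodes into chains called \emph{threads}.
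The \emph{main thread} runs from the root to the final node. All others are
\emph{future threads}.
\item A \emph{future edge} leads from a \emph{fork} to the first node of a future
thread. The thread containing the fork is its \emph{parent thread}. The fork's
successor in the parent thread is the fork's \emph{right child}.
\item A \emph{touch edge} leads from a node of a future thread $t$ to a node of
another thread, which is called a \emph{touch of} $t$.
\end{itemize}
Neither child of a fork is a touch. The last node of a future thread has exactly
one outgoing edge, a touch edge. Earlier nodes may have outgoing touch edges too,
which is how a thread delivers a stream of values.

The continuation and future edges form the \emph{spawn tree}. The
\emph{sequential order} is the preorder of this tree that visits the future
thread first at every fork. For all the computations in this paper it is a
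topological order.

\section{Online Scheduling and Cache Locality}\label{sec:sched}

Execution proceeds in steps. A node is \emph{ready} if it has not been executed
and all its parents have. In each step, each of the $P$ processors executes at
most one ready node.

An \emph{online} scheduler discovers the DAG by running it. It sees the executed
nodes, the edges leaving them, and which nodes are ready. When a thread arrives
at a touch, the scheduler also sees which thread is being touched. It may use
randomness, preempt and migrate threads, and leave processors idle. The DAG is
fixed in advance and does not depend on the scheduler's random choices.

A node other than the root is a \emph{deviation} \cite{ABB00,SBGH09} unless the
previous node executed by the same processor is its predecessor in the sequential
order. A processor that merely waits between the two nodes incurs no deviation.
Suppose that each processor has a private LRU cache of $C$ lines and that the
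computation is race-free. Then an execution with $D$ deviations incurs at most
$CD$ more cache misses than the sequential execution \cite{ABB00}. Like Herlihy
and Liu, we obtain our cache bounds from this fact. Our lower bounds concern
deviations only.

A scheduler can avoid all deviations by using one processor, so a lower bound
must assume some speedup. We ask for little.

\begin{definition}
Let $\kappa\ge1$ be a constant. A scheduler is \emph{$\kappa$-efficient} on a
class of computations if its expected running time on each of them is at most
$\kappa T_1/P+\T^{\kappa}$.
\end{definition}

\section{Scoped Computations}\label{sec:scoped}

\begin{definition}
A computation is \emph{scoped} if every touch of a future thread $t$ is reachable
in the spawn tree from the right child of the fork of $t$. A scoped computation
is \emph{single-consumer} if all touches of each future thread $t$ lie in one
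thread $c(t)$, the \emph{consumer} of $t$. It is \emph{single-touch} if each
future thread has only one touch.
\end{definition}

The local-touch computations of \cite{HL14} are those in which $c(t)$ is always
the parent thread of $t$. Our class also allows pipelines such as
\begin{center}
\texttt{a = future gen(); b = future filter(a); c = future compress(b); write(c);}
\end{center}
where every stage reads a stream and may itself be parallel. It allows loops in
which each iteration consumes the intermediate results of the previous one, as in
the pipelines of \cite{LLSSZ13} without throttling. It does not allow a thread to
return a future to another thread, which the single-touch definition of
\cite{HL14} permits.

Until Section~\ref{sec:two}, all computations are scoped and single-consumer. We
say that the threads $c(t),c(c(t)),\dots$ are \emph{downstream} of $t$.

\begin{lemma}\label{lem:down}
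For every future thread $t$, the sequence $t,c(t),c(c(t)),\dots$ ends at the main
thread and has at most $\T$ terms, and its threads finish in this order. The
parent thread of $t$ is downstream of $t$.
\end{lemma}

\begin{proof}
The last node of $t$ has an edge into $c(t)$. Hence the last nodes of the threads
in the sequence lie in order on one path, which proves the first claim. Let $s$
be the parent thread of $t$, and let $F$ be the set of threads spawned directly
or indirectly by $s$. By scoping, the consumer of a thread in $F$ lies in
$F\cup\{s\}$. The sequence starts in $F$ and ends outside it, so it contains $s$.
\end{proof}

\subsection{Splicing}

Suppose a thread forks $k$ futures, each of which touches the one before it, and
a thief steals the thread while the first future is running. Under standard work
stealing the thief starts the second future, blocks, returns to its deque, starts
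the third, and so on. One steal causes $\Omega(k)$ deviations. We now describe a
mechanism in which a steal causes at most two.

A thread is \emph{live} if it has been spawned and has not finished. Its
\emph{current node} is its first unexecuted node. The live threads are
partitioned into \emph{deques}. A deque is a list $(t_1,\dots,t_k)$, written from
top to bottom, in which the current node of $t_i$ is the right child of the fork
of $t_{i+1}$ for each $i<k$. We call $t_1$ the \emph{base} and $t_k$ the
\emph{active} thread.

The deques are in turn arranged in $P$ \emph{stacks}, one per processor. A
processor with an empty stack is \emph{idle}. The bottom deque of a stack is
\emph{running}. Every other deque is \emph{suspended}: the current node of its
active thread is a touch of the base of the deque directly below. A suspended
deque is \emph{awake} if that touch is ready, and \emph{asleep} otherwise. By
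Lemma~\ref{lem:down},
\begin{equation}\label{eq:order}
\text{each thread in a stack is downstream of all threads below it.}
\end{equation}

Initially there is one deque, holding the main thread. A step has three parts.
\begin{enumerate}
\item \emph{Stealing.} An idle processor may steal in one of two ways.
\begin{itemize}
\item It may \emph{split} a deque $(t_1,\dots,t_k)$ with $k\ge2$. It takes
$(t_1)$ as its running deque, together with all deques above. The deque
$(t_2,\dots,t_k)$ stays where it was.
\item It may \emph{resume} an awake deque. It takes that deque as its running
deque, together with all deques above.
\end{itemize}
\item \emph{Execution.} Each processor that is not idle executes the current node
of the active thread of its running deque. A newly forked thread is added at the
bottom of the deque, and a finished thread is removed. A deque that becomes empty
is deleted. The deque above it, if any, is then awake and becomes running. We say
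that it is \emph{inherited}.
\item \emph{Blocking.} The processors are considered one at a time. If the active
thread of a running deque is at a touch of a thread $x$ and the touch is not
ready, the thread \emph{blocks on} $x$. Its processor places its entire stack on
top of the stack containing $x$, and becomes idle.
\end{enumerate}
A scheduler is obtained by specifying which steals are made. Note that a future
thread becomes a base only through a split, and then remains a base until it
finishes. The next lemma shows that blocking preserves the structure of the
stacks.

\begin{lemma}\label{lem:splice}
When a thread blocks on $x$, the thread $x$ is the base of the top deque of
another processor's stack.
\end{lemma}

\begin{proof}
Let $u$ be the right child of the fork of $x$. The touch is a proper descendant
of $u$ in the spawn tree, so $u$ has been executed. The touch is not ready, so
$x$ is live. The parent thread of $x$ has moved past $u$, so $x$ is a base. A
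deque directly above that of $x$ would be suspended with active thread $c(x)$,
but $c(x)$ is in a running deque. Finally, $x$ is not above $c(x)$ in the same
stack, by~\eqref{eq:order}.
\end{proof}

\begin{lemma}\label{lem:dev}
The number of inheritances is at most the number of splits. The number of
deviations is at most twice the number of steals.
\end{lemma}

\begin{proof}
Each inheritance follows the completion of a base other than the main thread, and
each such base was created by a split. While a processor stays with one running
deque, it follows the preorder of the spawn tree. So a deviation can occur only
at the first node that a processor executes after a steal or an inheritance.
\end{proof}

The standard analysis of work stealing \cite{ABP98} uses the fact that thieves
take shallow nodes. After splicing, the top of a stack may be much deeper in the
DAG than the bottom. We therefore measure progress differently. The \emph{depth}
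of a node is the number of nodes on a longest path from the root to it. For a
ready node $v$ in thread $t$, let
\[
\mathrm{key}(v)=2\,\mathrm{depth}(v)+
\bigl|\{\text{current bases that equal $t$ or are downstream of $t$}\}\bigr|.
\]
Keys are used only in the analysis. They are integers between $3$ and $3\T$.

\begin{lemma}\label{lem:key}
\begin{enumerate}[(a)]
\item The key of a ready node never decreases.
\item If $w$ becomes ready in a step in which its parent $v$ is executed, then
the key of $w$ exceeds the key that $v$ had.
\item When a thread $s$ becomes a base, the key increases for every ready node
whose thread is $s$ or has $s$ downstream of it.
\end{enumerate}
\end{lemma}

\begin{proof}
No thread downstream of a live thread has finished, which gives (a). Part (c) is
immediate. For (b), let $v$ lie in $t$. The depth term grows by at least two. If
$w$ lies in $t$ or in a thread forked by $t$, the second term does not drop, by
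Lemma~\ref{lem:down}. Otherwise $w$ lies in $c(t)$, and the second term drops by
at most one.
\end{proof}

By (c) and \eqref{eq:order}, one split makes progress for every ready node below
it in the stack.

\section{Scoped Single-Consumer Computations}

\subsection{The Upper Bound}\label{sec:upper}

We work in rounds, each of which raises the minimum key. In every stack, a round
splits the highest deque that can be split and resumes all awake deques above it.
The difficulty is that one stack may hold $\Theta(\T)$ awake deques.

Think of an awake deque as a wave. When we resume it, it typically passes some
values on, wakes the deque above, and blocks again, so the wave moves up by one
position. Two waves that meet become one. Before serving the waves, we push some
of them ahead until only $O(P\log\T)$ need service. To pay for this, we group the
deques into segments and merge segments of equal rank, in the spirit of the
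logarithmic method of Bentley and Saxe \cite{BS80}. A merge can stall, because a
resumed deque may run for a long time. But few merges can stall at once, so we
start them in large batches.

\paragraph{Plain deques.}
A block on $x$ is a \emph{first block} if no thread has blocked on $x$ before.
Consider a suspended deque with just one thread. It is \emph{branching} if that
thread has previously blocked on a thread that is still live and is not the one
it now waits for. Otherwise it is \emph{plain}. Running deques and deques with
several threads are neither. A plain deque stays plain until it is resumed or
inherited.

\begin{lemma}\label{lem:plain}
\begin{enumerate}[(a)]
\item At most $P$ deques are branching at any time.
\item Suppose a plain deque is resumed, and is not split before it next blocks.
Then that block either is a first block, or leaves the deque plain and waiting
for the same thread as before.
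\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s$ be the thread of a branching deque, and let $x$ be another live
thread on which it blocked. Then $x$ is a base. Its only consumer $s$ is not
waiting for it, so its deque is the top of a stack. Since $x$ determines
$s=c(x)$, there are at most $P$ such $s$.

(b) A block on $x$ that is not a first block is made by a thread that has blocked
on $x$ before. Threads forked since the resumption have never blocked. So the
blocking thread is the base, and $x$ is the only live thread on which it has
blocked.
\end{proof}

\paragraph{Segments.}
The scheduler partitions the deques into ordered lists called \emph{segments}.
Each segment has a nonnegative integer \emph{rank}, which is also the rank of its
members. Empty segments are discarded. The initial deque forms a segment of rank
$0$. Membership changes through deletions and through two operations.
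\begin{itemize}
\item To \emph{reset} a deque is to remove it from its segment and make it a new
segment of rank $0$.
\item Let $D$ be plain and first in its segment, and let the deque $B$ directly
below $D$ be plain. To \emph{move} $D$ is to remove it from its segment and
append it to the segment of $B$. If $D$ is awake, an idle processor resumes it at
once.
\end{itemize}
We reset both parts of a split deque. We also reset any deque that is inherited,
that makes a first block, or that is resumed other than by a move.

\begin{lemma}\label{lem:inv}
Suppose $D$ immediately follows $B$ in a segment. Then $B$ is plain, and the base
of $D$ is the consumer of the base of $B$. Moreover, $D$ is either running, or
plain and asleep directly above $B$.
\end{lemma}

\begin{proof}
We use induction on time. The statement implies that an awake deque is first in
its segment and that a deque that is not plain is last in its segment. Removing a
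first or last member preserves the statement. This covers every reset, every
deletion, and the removal performed by a move.

When $D$ is moved, the deque $B$ below it is last in its segment. Indeed, a
successor of $B$ would contain the consumer of its base and so would be $D$,
which is first in its segment. After the move, the pair $B,D$ satisfies the
statement.

It remains to consider a pair $B,D$ while both stay in the segment. Then $B$ does
not start running, because a deque that is resumed or inherited leaves its
segment. So $B$ stays plain and cannot wake $D$. If $D$ is running, it was
resumed by a move while waiting for the base of $B$, and has not been split
since. If it now blocks without being reset, Lemma~\ref{lem:plain}(b) applies.
\end{proof}

Thus a segment with several members is a run of consecutive plain deques in one
stack, except that its last member may be running elsewhere.

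\paragraph{The scheduler.}
An \emph{inversion} is a plain deque lying directly above a plain deque of higher
rank. By Lemma~\ref{lem:inv}, an inversion is first in its segment and so can be
moved. Two segments $(E,U)$ are \emph{twins} if they have the same rank, all
their members are plain, and the first member of $U$ lies directly above the last
member of $E$.

The scheduler is a sequential program that runs in the stealing part of each
step. It pauses until the next step whenever no processor is idle, and also at
the end of each round. A round has two phases.

\medskip\noindent
\emph{Phase 1.} Repeat the following while either rule applies.
\begin{enumerate}[(i)]
\item If there is an inversion, move it.
\item Otherwise, if there are $4P$ disjoint pairs of twins $(E,U)$ of one rank
$r$, choose $4P$ such pairs and run a \emph{batch}. Raise the rank of each $E$ to
$r+1$. Then, as long as the first member of some $U$ can be moved into its
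partner $E$, move it.
\end{enumerate}

\noindent
\emph{Phase 2.} At the moment when neither rule applies, take a \emph{snapshot}.
In each nonempty stack, find the highest deque that is running or has several
threads. The deques above it form the \emph{crown} of the stack. A \emph{track}
is a maximal run of plain deques in a crown. Using these fixed lists, do the
following for each stack of the snapshot.
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item Go from top to bottom through the crown deques $D$ that were awake at the
snapshot, skipping any that have since been inherited. If $D$ and the deque below
it were in one track, and the latter has not since been inherited, move $D$.
Otherwise reset $D$ and resume it.
\item If the deque just below the crown was $(t_1,t_2,\dots)$, with at least two
threads, and $t_2$ is still live, split that deque.
\end{enumerate}
Because (iii) proceeds from top to bottom, both deques involved in one of its
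moves are still plain and still have the ranks they had at the snapshot. There
are at most $2P$ tracks, by Lemma~\ref{lem:plain}(a).

\begin{lemma}\label{lem:rounds}
There are at most $3\T$ rounds and at most $24P\T$ resets.
\end{lemma}

\begin{proof}
Let $v$ be ready at a snapshot. We claim that by the end of the step in which the
round ends, $v$ has been executed or its key has increased.

If $v$ belongs to the active thread of a running deque, it is executed in the
step of the snapshot. If $v$ is in a crown, its deque is awake and will be
resumed or inherited. Otherwise the deque just below the crown has the form
$(t_1,t_2,\dots)$, and $v$ belongs to $t_1$, to $t_2$, or to a thread below
$t_2$. If (iv) splits this deque, then the node of $t_1$ is executed, and
Lemma~\ref{lem:key}(c) applies to the others. If it does not, then $t_2$ has
finished. In that case the threads that were below $t_2$ have finished too, and
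the processor has continued with $t_1$.

By Lemma~\ref{lem:key}(a,b), the minimum key of a ready node therefore increases
from each snapshot to the next. So there are at most $3\T$ rounds, and the number
$S$ of splits is at most $3P\T$.

Splits cause $2S$ resets. There are at most $S$ inheritances. There are at most
$S$ first blocks, since their targets are distinct bases other than the main
thread. A deque reset in (iii) was branching at the snapshot, or was the bottom
of a track, or lay directly above a deque that has since been inherited. The
first two cases occur at most $3P$ times per round, and the third at most once
per inheritance. The total is at most $5S+9P\T\le24P\T$.
\end{proof}

\begin{lemma}\label{lem:batch}
When a batch ends, at most $2P$ of its pairs have both segments nonempty.
\end{lemma}

\begin{proof}
There are no splits during a batch. Hence the target of any first block made
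during the batch was already a base when the batch began. Nobody had blocked on
it, so its deque was then the top of a stack. It follows that at most $P$ first
blocks occur during the batch.

Consider a pair $(E,U)$ with both segments nonempty at the end. Let
$D_1,\dots,D_k$ be the members of the two segments at the start, from bottom to
top. No other deque joins either segment during the batch. At the end, let $D_i$
be last in $E$ and $D_j$ first in $U$, so that $i<j$. The deque $D_i$ is running
for at most $P$ pairs. Suppose it is not running. It has not been reset during
the batch, so it is plain by Lemma~\ref{lem:plain}(b).

The deque $D_j$ has stayed in $U$, so it is still plain and waiting for the base
of $D_{j-1}$. It cannot be moved into $E$, so $j>i+1$. Therefore $D_{i+1}$ has
been deleted or reset. It has not been deleted, because it contains the consumer
of the live base of $D_i$. Until its first reset in the batch it waited only for
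that base, by Lemma~\ref{lem:plain}(b), so this reset was not an inheritance.
Hence $D_{i+1}$ made a first block, which accounts for at most $P$ more pairs.
\end{proof}

\begin{lemma}\label{lem:rank}
No rank exceeds $R=1+\lfloor\log_{3/2}(4\T)\rfloor$.
\end{lemma}

\begin{proof}
Give a segment of rank $r$ the weight $(3/2)^r$. A reset adds at most $1$ to the
total weight, and moves and deletions add nothing. A batch at rank $r$ first adds
$4P\cdot\frac12(3/2)^r$. By Lemma~\ref{lem:batch}, at least $2P$ of its segments,
each of weight at least $(3/2)^r$, have disappeared when it ends. So at the start
of any batch the total weight is at most $1+24P\T\le25P\T$. A batch at rank $r$
needs $8P$ segments of that rank, which gives $(3/2)^r\le4\T$.
\end{proof}

\begin{theorem}\label{thm:upper}
The deterministic online scheduler above executes every scoped single-consumer
computation, and in particular every local-touch computation, in at most
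$T_1/P+3\T$ steps with $O(P\T\log\T)$ deviations. In the cache model of
Section~\ref{sec:sched}, it incurs $O(CP\T\log\T)$ additional cache misses.
\end{theorem}

\begin{proof}
We first count the steals in Phase 2. At a snapshot there is no inversion, so
ranks do not decrease as we go up a track. By Lemma~\ref{lem:inv}, every segment
that meets a track lies entirely in it, except possibly the highest. Suppose
$n_r$ segments of rank $r$ lie entirely in tracks. Those in a common track are
consecutive, so they yield at least $(n_r-2P)/2$ disjoint pairs of twins. Rule
(ii) does not apply, so $n_r<10P$. Each awake deque is first in its segment.
Adding the exceptional segments, the branching deques and the splits, Phase 2
makes at most $10P(R+1)+4P$ steals per round.

To count the moves in Phase 1, let
\[
\Psi=\sum_{\text{deques }D}\bigl(R-\mathrm{rank}(D)\bigr)\ \ge\ 0 .
\]
Initially $\Psi=R$. Every move in Phase 1 decreases $\Psi$ by at least one.
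Deletions and promotions do not increase it. A reset, including that of a newly
created deque, increases it by at most $R$. A move in Phase 2 increases it by the
difference between the snapshot ranks of two neighbors in a track. These
differences are nonnegative and sum to at most $R$ along each track, hence to at
most $2PR$ per round. By Lemma~\ref{lem:rounds}, the number of moves in Phase 1
over the whole execution is at most
\[
R+24P\T R+3\T\cdot2PR=O(P\T R).
\]
Every batch makes a move, so this also shows that the scheduler performs finitely
many actions in each step.

There are thus $O(P\T R)$ steals in all, and Lemmas~\ref{lem:dev}
and~\ref{lem:rank} give the bound on deviations. Finally, a processor executes
nothing in a step only if a round ends in that step. There are at most $3\T$ such
steps, and every other step executes $P$ nodes.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

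We now show that the deviation bound of Theorem~\ref{thm:upper} is tight. We
build a pipeline whose source forks $N$ large tasks one after another. Getting
past a task without waiting for it costs a deviation. Now and then a later stage
starts a fresh source further along the sequence. These shortcuts exist at
$\Theta(\log N)$ scales, and together they reduce the span to $O(N/\log N)$.
However, a scheduler can find a shortcut only by pushing a value through the
stages. We choose the number of stages so that looking for a shortcut costs as
many deviations as it is expected to save.

\paragraph{Blocks.}
Fix $\kappa$ and $P\ge4\kappa$, and let $J\ge\log_2P$ be a large integer. Hidden
constants in this subsection depend only on $\kappa$. A \emph{block of order $0$}
consists of $P$ consecutive \emph{items}. For $j\ge1$, a \emph{block of order
$j$} consists of an \emph{opening} item, two blocks of order $j-1$, and a
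\emph{closing} item. It has $N_j=(P+2)2^j-2$ items. Our sequence of items
$1,\dots,N$ consists of $M=PJ^2$ blocks of order $J$ followed by one more item.

Each block of order $j\ge1$ is \emph{marked} independently with probability
$q_j=2/(j+2)$. Put
\[
\ell_0=0,\qquad \ell_j=\ell_{j-1}+\lceil q_jN_j\rceil+P+1,\qquad L=\ell_J .
\]
Then $\ell_j=\Theta(N_j/j)$ for $j\ge1$. A \emph{task} is a balanced fork-join
tree with $W$ nodes and span $O(\log W)$, where
$N^{\kappa+1}\le W=O(N^{\kappa+1})$.

\paragraph{Stages.}
A \emph{stage} is a thread with a \emph{level} $\ell\in\{0,\dots,L\}$ and a
starting item. If $\ell\ge1$, it begins by forking a stage of level $\ell-1$ with
the same starting item. Every fork of a stage has a dummy node as its right
child. The stage then \emph{handles} items, beginning with its starting item.

A stage of level $0$ handles item $i$ with two nodes: a fork $f_i$ that spawns a
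task, and the right child of $f_i$, which we call $(i,0)$. A stage of level
$\ell\ge1$ handles item $i$ with one node $(i,\ell)$, which has a touch edge from
$(i,\ell-1)$. After handling $i$, a stage of level $\ell$ proceeds as follows.
\begin{itemize}
\item If $i$ opens a marked block of order $j$ and $\ell\ge\ell_j$, the stage
jumps to the item following that block. If $\ell=\ell_j$, it first forks a new
stage of level $\ell-1$ starting at that item.
\item If $i$ closes a marked block, or if $i=N$, the stage touches the last node
of each thread it has forked, and ends. We call these its \emph{final touches}.
\item Otherwise it goes on to item $i+1$.
\end{itemize}
A \emph{pipeline} is a stage of level $L$ starting at item $1$, together with
everything it spawns.

By downward induction on $\ell$, the stages of level $\ell$ correspond to the
intervals obtained by cutting the sequence after every marked block whose order
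$j$ has $\ell_j>\ell$. A stage handles all items of its interval except the
non-opening items of marked blocks with $\ell_j\le\ell$. In particular, each
$f_i$ occurs exactly once, and whenever $(i,\ell)$ exists with $\ell\ge1$, the
node $(i,\ell-1)$ lies in the most recently forked child of its stage.

In the computation $G$, the main thread forks $n=\lfloor P/(4\kappa)\rfloor$
pipelines with independent marks and then touches them all. Every thread is
touched only by its parent thread, so $G$ is local-touch.

For $i>1$, let $\pi(i)=i-1$, unless $i-1$ closes a marked block, in which case
$\pi(i)$ is the opening item of that block. In both cases,
\begin{equation}\label{eq:pi}
(\pi(i),0)\text{ is an ancestor of }f_i .
\end{equation}
For a marked block of order $j$, the path climbs to $(\pi(i),\ell_j)$ and then
descends through the forks of the new stages.

\begin{lemma}\label{lem:span}
The span of $G$ always satisfies $L\le\T=O(N)$, and $\mathbb E[\T]=O(N/J)$.
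\end{lemma}

\begin{proof}
The initial forks give $\T\ge L$. In one pipeline, set $h(1)=0$. Set
$h(i)=h(\pi(i))+\ell_j$ if $i-1$ closes a marked block of order $j$, and
$h(i)=h(i-1)+1$ otherwise. Let $H=\max_ih(i)$.

Label $f_i$ with $3h(i)$, and label $(i,\ell)$ with $3h(i)+\ell+1$. When a stage
of level $\ell$ forks a stage starting at $i$, label the fork with $3h(i)-\ell$
and its dummy child with $3h(i)$. Labels increase along every edge between
labeled nodes. For the edge from $(a,\ell_j)$ to the fork made at a jump, this is
the inequality $3h(a)+\ell_j+1<3h(a)+2\ell_j$. The other cases are immediate. So
a path contains $O(H+L)$ labeled nodes.

After leaving the labeled nodes, a path crosses at most one task, and then the
final touches of at most one stage per level. A stage forks at most $H+1$ threads
if its level is $0$, at most $1+H/\ell_j$ if its level is $\ell_j$ with $j\ge1$,
and one otherwise. Since $\sum_{j\ge1}1/\ell_j=O(1)$,
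\[
\T=O(H^*+L+\log W+P),
\]
where $H^*$ is the largest $H$ among the $n$ pipelines. The last three terms are
$O(N/J)$. Also $h(i)-h(\pi(i))=O(i-\pi(i))$, so $H^*=O(N)$.

Define the \emph{gain} of a block as the value of $h$ at the item following it
minus the value at its first item. The expected gain $g_j$ of a block of order
$j$ satisfies $g_0=P$ and
\[
g_j=(1-q_j)(2g_{j-1}+2)+q_j\ell_j .
\]
With $x_j=g_j/(P2^j)$ this gives $x_j\le\frac{j}{j+2}x_{j-1}+O(1/j^2)$, that is,
\[
(j+1)(j+2)\,x_j\le j(j+1)\,x_{j-1}+O(1).
\]
Hence $x_J=O(1/J)$ and $g_J=O(N_J/J)$.

Within or across one block of order $J$, the function $h$ rises by $O(N_J)$. So
$H\le X+O(N_J)$, where $X$ is the sum of $M$ independent gains, each of them
$O(N_J)$. Thus $\mathbb E[X]=O(N/J)$ and $\mathrm{Var}(X)=O(MN_J^2)$. The
expected maximum of $n$ copies of $X$ is at most
$\mathbb E[X]+\sqrt{n\,\mathrm{Var}(X)}$. Since $\sqrt{nM}\le PJ=M/J$, we get
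$\mathbb E[H^*]=O(N/J)$.
\end{proof}

Now fix an online scheduler and one pipeline of $G$. Let $B$ be a block of order
$j\ge1$, with opening item $a$ and closing item $z$. The nodes $(a,\ell_j-1)$ and
$(z,0)$ exist whatever the marks are. We say that $B$ is \emph{probed} if the
first is executed in an earlier step than the second.

\begin{lemma}\label{lem:blind}
$\Pr[B\text{ is probed and marked}]=q_j\Pr[B\text{ is probed}]$.
\end{lemma}

\begin{proof}
As the computation unfolds, the mark of $B$ is consulted for three purposes. It
determines what follows a node $(z,\ell)$. It determines what follows a node
$(a,\ell)$ with $\ell\ge\ell_j$. And it determines whether a node $(i,\ell_j-1)$
with $i\in B\setminus\{a\}$ has an outgoing touch edge. Each of these nodes is
$(z,0)$, a descendant of $(z,0)$, or a descendant of $(a,\ell_j-1)$. We may
therefore postpone drawing the mark until the end of the first step in which
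$(z,0)$ or $(a,\ell_j-1)$ is executed. By then it has been decided whether $B$ is
probed.
\end{proof}

\begin{lemma}\label{lem:probe}
The stages of positive level contain at least $\sum_B q_{j(B)}N_{j(B)}$
deviations, where the sum is over probed blocks and $j(B)$ is the order of $B$.
\end{lemma}

\begin{proof}
Let $B$ be probed, with $j$, $a$ and $z$ as above. Let $I_B$ be the interval of
steps from the execution of $f_a$ to that of $(a,\ell_j-1)$. For
$\ell_{j-1}<\ell<\ell_j$, the node $(a,\ell)$ is executed during $I_B$. Let $s$
be its stage.

The stage $s$ has just one fork, at its first node. The interval of the forked
stage contains all of $B$, so that stage cannot finish before $(z,0)$ is
executed. Hence the second node of $s$ is executed before its sequential
predecessor, and is a deviation. Let $y$ be the last deviation in $s$ up to and
including $(a,\ell)$. One processor executes the nodes from $y$ to $(a,\ell)$,
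with no other node in between. If $y$ is executed before $I_B$, then the last
node that this processor executes before $I_B$ lies in $s$. That can happen for
at most $P$ stages. So at least $\ell_j-\ell_{j-1}-1-P\ge q_jN_j$ of these stages
have a deviation during $I_B$. We charge these deviations to $B$.

No deviation is charged twice. Blocks of different orders use different levels.
Suppose that $B$ and a later block $B'$ of the same order, with opening item
$a'$, use a common stage. Then no marked block of order at least $j$ closes in
$[z,a'-1]$. Every block containing $z$ has order at least $j$, so iterating $\pi$
from $a'$ cannot jump over $z$. By \eqref{eq:pi}, $(z,0)$ is an ancestor of
$f_{a'}$, and hence $I_B$ and $I_{B'}$ are disjoint.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\kappa\ge1$ there is a $\gamma>0$ with the following property. Let
$P\ge4\kappa$, and consider any randomized online scheduler that is
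$\kappa$-efficient on local-touch computations. Then there are local-touch
computations of arbitrarily large span on which it incurs at least
$\gamma P\T\log\T$ deviations in expectation.
\end{theorem}

\begin{proof}
Run the scheduler on $G$, and let $Z$ be the running time. For large $J$ we have
$T_1\le2nNW$ and $\T^\kappa\le W$. Efficiency then gives
$\mathbb E[Z]\le(N/2+1)W$.

Fix a pipeline. Call an item \emph{bypassed} if it lies in a block that is both
marked and probed. By Lemmas~\ref{lem:blind} and~\ref{lem:probe}, the expected
number of bypassed items is at most
\[
\sum_BN_{j(B)}\,q_{j(B)}\Pr[B\text{ is probed}]
\ \le\ \mathbb E[\text{deviations in stages of positive level}].
\]

Let $i<i'$ be consecutive among the items that are not bypassed. We claim that
$(i,0)$ is executed before $f_{i'}$. First, it is executed before $f_{i+1}$. This
follows from \eqref{eq:pi} if $\pi(i+1)=i$. Otherwise $i$ closes a marked block,
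say of order $j$ with opening item $a$, and this block is not probed. Then
$(i,0)$ is executed no later than $(a,\ell_j-1)$, which is an ancestor of
$f_{i+1}$. Second, the items strictly between $i$ and $i'$ form a sequence of
consecutive marked blocks. By \eqref{eq:pi}, $f_{i+1}$ equals $f_{i'}$ or is an
ancestor of it. This proves the claim.

Call item $i$ \emph{serial} if neither $(i,0)$ nor any node of its task is a
deviation. One processor then executes $f_i$, the whole task and $(i,0)$ in
order, which takes more than $W$ steps. By the claim, these periods are disjoint
for items that are not bypassed. So at most $Z/W$ items are serial and not
bypassed. Every item that is not serial has a deviation of its own, in its task
or at level $0$. Adding up,
\[
N\le\mathbb E[\text{deviations in the pipeline}]+\mathbb E[Z]/W .
\]

The expected number of deviations in $G$ is therefore at least
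$n(N/2-1)=\Omega(PN)$. On the other hand $\log N=O(J)$, because $P\le2^J$, so
Lemma~\ref{lem:span} gives $\mathbb E[\T\log\T]=O(N)$. Hence, for a suitable
$\gamma$, some choice of marks makes the expected number of deviations at least
$\gamma P\T\log\T$. The span of that computation is at least $L$, which tends to
infinity with $J$.
\end{proof}

\section{Other Kinds of Scoped Computations}\label{sec:other}

We now tighten the single-consumer condition in one way and relax it in another.
Each change alters the answer.

\subsection{Scoped Single-Touch Computations}\label{sec:single}

If a thread is touched only once, its touch edge leaves its last node. A
suspended deque is then inherited in the very step in which it wakes. No deque is
awake during the stealing part of a step, and segments are unnecessary.

\emph{Splicing work stealing} is the following scheduler. In each step, every
idle processor makes a \emph{steal attempt} by choosing one of the $P$ stacks
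uniformly at random. If a chosen stack contains a deque with several threads, one
of the processors that chose it splits the highest such deque.

This scheduler needs no central coordination beyond atomic operations on stacks.
Each operation changes $O(1)$ pointers if a stack is stored as a linked list,
with a sublist of the deques that have several threads, and the top deque records
its owner.

\begin{theorem}\label{thm:single}
On a scoped single-touch computation, splicing work stealing takes
$T_1/P+O(\T)$ steps and incurs $O(P\T)$ deviations in expectation. In the cache
model of Section~\ref{sec:sched}, it incurs $O(CP\T)$ additional cache misses in
expectation. With probability at least $1-\varepsilon$, the same bounds hold with
$\T+\log(1/\varepsilon)$ in place of $\T$.
\end{theorem}

\begin{proof}
We apply the potential method of \cite{ABP98} to keys instead of depths. Give a
ready node $v$ the weight $4^{3\T-\mathrm{key}(v)}$, and let $\Phi$ be the total
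weight. Initially $\Phi\le4^{3\T}$, and $\Phi\ge1$ until the computation ends. By
Lemma~\ref{lem:key}, no weight increases, and an executed node is replaced by at
most two nodes of at most half its weight in total.

Consider a stack that some thief chooses. If it has no deque with several
threads, its only ready node is the one being executed. Otherwise let
$(t_1,t_2,\dots)$ be the highest such deque. The deques above it hold no ready
node. The node of $t_1$ is stolen and executed, and every other ready node in the
stack has its key increased, by Lemma~\ref{lem:key}(c). In both cases at least
half of the stack's weight disappears.

If $k\le P$ attempts are made in a step, each stack is chosen with probability
$1-(1-1/P)^k\ge k/(2P)$. So the expected value of $\Phi$ after the step is at
most $e^{-k/(4P)}$ times its value before. Writing $A$ for the number of attempts
so far, $\Phi e^{A/(4P)}$ is a nonnegative supermartingale. With probability at
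least $1-\varepsilon$ it never exceeds $4^{3\T}/\varepsilon$. In that event,
counting the last step separately, the total number of attempts is at most
\[
4P\bigl(3\T\ln4+\ln(1/\varepsilon)\bigr)+P .
\]
Integrating this tail gives $O(P\T)$ attempts in expectation. In each step every
processor executes a node or makes an attempt, which gives the running time.
Lemma~\ref{lem:dev} gives the other bounds.
\end{proof}

The deviation bound is optimal among $\kappa$-efficient schedulers with
$P\ge4\kappa$, even for fork-join computations. To see this, replace each
pipeline of Section~\ref{sec:lower} by one thread that forks $N$ tasks and then
joins them. The span is $\Theta(N)$, and the count of serial items in the proof
of Theorem~\ref{thm:lower} gives $\Omega(PN)$ deviations.

\subsection{Scoped Computations with Two Consumers}\label{sec:two}

A future with two consumers can be copied, and repeated copying lets one
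unfinished future obstruct exponentially many threads.

\begin{theorem}\label{thm:two}
Let $P\ge4\kappa$. Consider any randomized online scheduler that is
$\kappa$-efficient on scoped computations in which each future thread has at most
two touches. Then there are such computations of arbitrarily large span on which
it incurs $2^{\Omega(\sqrt{\T})}$ deviations in expectation.
\end{theorem}

\begin{proof}
Let $d$ be large. Let $G_0$ be a task, now with $W=\Theta(4^d)$ nodes. For
$1\le k\le d$, the computation $G_k$ forks a thread $x$ running $G_{k-1}$, then
forks a thread running $\mathrm{Tree}(x,d)$, and touches the latter.

The procedure $\mathrm{Tree}(y,e)$ first forks a \emph{relay} $y'$, a thread of
constant length that touches $y$ and then delivers the value. If $e>0$, the
procedure forks two threads running $\mathrm{Tree}(y',e-1)$ and touches both. If
$e=0$, its thread is a \emph{leaf}, and we call the right child of the fork of
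$y'$ the leaf's \emph{entry}. One of the $2^d$ leaves is \emph{special}. It is
chosen uniformly, and independently in each occurrence of $G_k$. After its entry,
the special leaf forks a thread running a second $G_{k-1}$ and touches it. Every
leaf ends by touching its relay.

The computation $G_d$ is scoped, and each thread has at most two touches. No path
meets both copies of $G_{k-1}$ in an occurrence of $G_k$, so $d\le\T=O(d^2)$.
There are $2^d$ tasks and $O(4^d)$ other nodes. For large $d$, efficiency
therefore bounds the expected running time by $(2^{d-1}+1)W$.

In an occurrence of $G_k$, call an entry \emph{early} if it is executed no later
than the last node of $x$. An early entry is a deviation, because its sequential
predecessor is the last node of a relay and so depends on $x$. Let $K$ be the
number of early entries. Call the occurrence \emph{beaten} if the entry of its
special leaf is early.

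The scheduler learns about the position of the special leaf only by executing
entries. Order the entries by execution time, breaking ties by a fixed rule. For
$i\le2^{d-1}$, given that the $i$th entry is early, it belongs to the special
leaf with probability at most $2^{1-d}$. Hence
\[
\Pr[\text{beaten}]\le2^{1-d}\sum_{i\ge1}\Pr[K\ge i]+\Pr[K>2^{d-1}]
\le4\cdot2^{-d}\,\mathbb E[K].
\]
An occurrence contains at most $2^d$ tasks. So the expected number of tasks lying
in some beaten occurrence is at most four times the expected total number of
early entries.

Any two of the remaining tasks run during disjoint periods, because the smallest
occurrence containing both is not beaten. Each of them contains a deviation or
takes at least $W$ steps. Therefore
\[
2^d\le4\,\mathbb E[\text{deviations}]+2^{d-1}+1 .
\]
Some choice of special leaves thus forces $\Omega(2^d)=2^{\Omega(\sqrt{\T})}$
deviations in expectation.
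\end{proof}

\section{Conclusions}\label{sec:concl}

We have asked how many deviations an online scheduler needs in order to run
scoped futures with linear speedup. For $P$ above a constant, the worst-case
answer is $\Theta(P\T)$ if each future is touched once, $\Theta(P\T\log\T)$ if
each future thread has one consumer, and $2^{\Omega(\sqrt{\T})}$ if it may have
two. In particular, the $O(CP\T^2)$ bound of Herlihy and Liu on the additional
cache misses of local-touch computations drops to $O(CP\T\log\T)$ under a
suitable scheduler.

Two questions remain. The scheduler of Theorem~\ref{thm:upper} is centralized,
and we do not know whether a rule as local as that of Theorem~\ref{thm:single}
can achieve the same bound. Also, our lower bounds count deviations. It would be
interesting to know whether memory accesses can be arranged so that every
efficient online scheduler pays $\Omega(C)$ cache misses for each of them.

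\begin{thebibliography}{99}

\bibitem{ABB00}
U.~A. Acar, G.~E. Blelloch, and R.~D. Blumofe.
The data locality of work stealing. In \emph{SPAA}, 2000.

\bibitem{ABP98}
N.~S. Arora, R.~D. Blumofe, and C.~G. Plaxton.
Thread scheduling for multiprogrammed multiprocessors. In \emph{SPAA}, 1998.

\bibitem{BS80}
J.~L. Bentley and J.~B. Saxe.
Decomposable searching problems I: Static-to-dynamic transformation.
\emph{Journal of Algorithms}, 1(4), 1980.

\bibitem{BR97}
G.~E. Blelloch and M.~Reid-Miller.
Pipelining with futures. In \emph{SPAA}, 1997.

\bibitem{BL99}
R.~D. Blumofe and C.~E. Leiserson.
Scheduling multithreaded computations by work stealing.
\emph{Journal of the ACM}, 46(5), 1999.

\bibitem{Hal85}
R.~H. Halstead, Jr.
Multilisp: A language for concurrent symbolic computation.
\emph{ACM TOPLAS}, 7(4), 1985.

\bibitem{HL14}
M.~Herlihy and Z.~Liu.
Well-structured futures and cache locality. In \emph{PPoPP}, 2014.
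arXiv:1309.5301.

\bibitem{LLSSZ13}
I-T.~A. Lee, C.~E. Leiserson, T.~B. Schardl, J.~Sukha, and Z.~Zhang.
On-the-fly pipeline parallelism. In \emph{SPAA}, 2013.

\bibitem{SXL19}
K.~Singer, Y.~Xu, and I-T.~A. Lee.
Proactive work stealing for futures. In \emph{PPoPP}, 2019.

\bibitem{SBGH09}
D.~Spoonhower, G.~E. Blelloch, P.~B. Gibbons, and R.~Harper.
Beyond nested parallelism: Tight bounds on work-stealing overheads for parallel
futures. In \emph{SPAA}, 2009.

\bibitem{WC93}
D.~B. Wagner and B.~G. Calder.
Leapfrogging: A portable technique for implementing efficient futures.
In \emph{PPoPP}, 1993.

\end{thebibliography}

\end{document}
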